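# Stochastic generalized Nash equilibrium seeking without Slater's condition: a necessary and sufficient condition for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms for monotone stochastic generalized Nash games are usually shown to converge under Slater's condition. We determine how far this hypothesis can be weakened. A regularized relaxed-inertial forward-backward-forward scheme approaches the equilibrium set almost surely with no assumption on the affine coupling constraints. It converges to a single equilibrium whenever the gain from violating the constraints by $s$ is $O(\psi(s))$, where $\psi$ is a prescribed modulus that may vanish arbitrarily slowly. Our main result is the converse. On any closed class of constraint systems with one uncoupled coordinate, either such a modulus exists, or no method that depends continuously on the data converges in every monotone game. In particular, smoothness of the local constraints can replace Slater's condition exactly when the smoothness class is quasi-analytic. A second converse covers discontinuous randomized algorithms with exact oracles.

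## I. Introduction

In a stochastic generalized Nash equilibrium problem, several agents minimize expected costs while sharing a limited resource. Cui, Franci, Grammatico, Shanbhag and Staudigl [1] proposed a distributed relaxed inertial stochastic forward-backward-forward (RISFBF) algorithm for such games. Their main theorem gives almost sure convergence to a variational generalized Nash equilibrium (v-GNE). It assumes a monotone Lipschitz pseudogradient, bounded variance, summable inverse batch sizes, and Slater's condition.

Slater's condition guarantees that the underlying primal-dual operator has a zero, which serves as the reference point of the convergence proof. However, it is a joint property of sets that the agents keep private, and it can fail when demand meets capacity exactly. The operator may then have no zero although the game has equilibria. Related and subsequent splitting analyses [2], [3], [4] also assume Slater's condition or the existence of a zero. Iterative Tikhonov and penalty schemes are developed in [5], [6], [7], and [8] avoids multiplier updates through a hierarchical reformulation. The closest positive result we know is that of Tatarenko and Wey Hacker [9], who work with an error bound on the constraints and obtain mean-square convergence to the least-norm v-GNE. In convex optimization, Ryu, Liu and Yin [10] show that Douglas–Rachford iterates become approximately feasible and optimal without dual solutions. These results concern particular algorithms and do not say which conditions are necessary.

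We give a condition that is both sufficient and necessary. Theorem 1 shows that, with a vanishing regularization, the conclusion of [1] holds under a quantitative bound on the *price of violation*, which may decay arbitrarily slowly. It also allows sampled or infeasible coupling constraints and unbounded variance. Theorems 2 and 3 show that this condition is forced by the problem rather than by the algorithm. To our knowledge, they are the first algorithm-independent converses for this question.

The proof of Theorem 1 follows the classical strategy of tracking a Tikhonov path [5], [6]. It uses the inertial weights of Attouch and Cabot [11] and the parameter range of Boţ, Sedlmayer and Vuong [12]. The converses draw on topological arguments for statistical consistency [13], [14] and on resisting oracles [15].

### A. Basic notation

We write $\|x\|_\Psi^2=\langle \Psi x,x\rangle$ for $\Psi\succ0$, and $x_+$ for the componentwise positive part. The symbols $\iota_A$, $\mathrm N_A$ and $\mathrm J_T=(\mathrm{Id}+T)^{-1}$ denote the convex indicator, the normal cone and the resolvent. The letter $C$ denotes deterministic constants independent of the iteration counter.

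A *modulus* is a continuous, concave, nondecreasing function $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$. Thus $\psi(s)\ge s$, and $\psi(s)/s$ is nonincreasing. We write $\phi=O(\psi)$ if $\phi\le C\psi$ on $[0,1]$. A family of functions is *dominated* if there is one modulus $\psi$ with $\phi=O(\psi)$ for every member $\phi$. The constant may depend on $\phi$.

## II. Mathematical Setup

### A. Generalized Nash equilibrium problems

Agent $i\in\{1,\dots,N\}$ chooses $u_i\in\mathbb R^{d_i}$ and pays $f_i(u_i,u_{-i})+g_i(u_i)$. The profile $u\in\mathbb R^d$ is subject to $Du\le b$, where $D=[D_1|\cdots|D_N]\in\mathbb R^{m\times d}$ and $b=\sum_i b_i$.

**Standing Assumption 1.** Each $g_i$ is proper, convex and lower semicontinuous, with compact domain $\mathsf U_i$.

**Standing Assumption 2.** Each $f_i(\cdot,u_{-i})$ is convex and continuously differentiable. The map $F=\mathrm{col}(\nabla_{u_i}f_i)_i$ is monotone and $\ell$-Lipschitz, with $\ell>0$.

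Put $g(u)=\sum_i g_i(u_i)$ and $\mathsf U=\prod_i\mathsf U_i$. We assume nothing about $(D,b)$. Let $s^*\ge0$ be the least-norm vector for which $Du\le b+s^*$ is solvable in $\mathsf U$, and define
$$\mathcal C=\{u\in\mathsf U:Du\le b+s^*\},\qquad \mathrm{viol}(u)=\|(Du-b-s^*)_+\|.\tag{1}$$
The game is *feasible* if $s^*=0$, and then $\mathcal C$ is the usual collective feasible set. Otherwise, equilibria refer to the minimally relaxed constraints (1). Every $v\in\mathcal C$ satisfies $(Dv-b)_+=s^*$ and minimizes $\|(Du-b)_+\|^2$ over $\mathsf U$. Hence
$$\langle s^*,D(u-v)\rangle\ge0\qquad(u\in\mathsf U,\ v\in\mathcal C).\tag{2}$$

Let $Q(u,v)=\langle F(v),u-v\rangle+g(u)-g(v)$. A point $u\in\mathcal C$ is a *v-GNE* if $Q(v,u)\ge0$ for all $v\in\mathcal C$. By Minty's lemma, this is equivalent to
$$Q(u,v)\le0\qquad\text{for all }v\in\mathcal C.\tag{3}$$
Under Slater's condition, this agrees with the multiplier definition in [1].

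The set $\mathsf{Sol}$ of v-GNEs is the zero set of $F+\partial(g+\iota_{\mathcal C})$, a maximally monotone operator with bounded domain. It is therefore nonempty, compact and convex [16]. Let $u^\circ$ be its least-norm element.

For $c\in\mathbb R^d$ and $s\ge0$, define the *price of violation* $\omega_c$ by
$$\mathrm{val}_c(s)=\min\{\langle c,u\rangle+g(u):\mathrm{viol}(u)\le s\},\qquad \omega_c(s)=\mathrm{val}_c(0)-\mathrm{val}_c(s).$$
It is nonnegative, nondecreasing and concave. By compactness and lower semicontinuity, $\omega_c(s)\to0$ as $s\downarrow0$ in every game. Writing $\omega=\omega_{F(u^\circ)}$, we have
$$Q(u,u^\circ)\ge-\omega(\mathrm{viol}(u))\qquad(u\in\mathsf U).\tag{4}$$
Slater's condition provides a multiplier $\lambda$ for the program defining $\mathrm{val}_c(0)$, and hence the linear bound $\omega_c(s)\le\|\lambda\|s$.

### B. Distributed GNE via operator splitting

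**Standing Assumption 3.** The communication graph is undirected and connected.

Let $\mathbf L$ be its weighted Laplacian. Put $\bar{\mathbf L}=\mathbf L\otimes I_m$, $\mathbf D=\mathrm{diag}(D_i)$ and $\bar b=\mathrm{col}(b_i)$. Agent $i$ stores $u_i$ and $\mu_i,\lambda_i\in\mathbb R^m$. For $x=(u,\mu,\lambda)$, set
$$V(x)=\begin{bmatrix}F(u)+\mathbf D^\top\lambda\\ \bar{\mathbf L}\lambda\\ \bar b-\mathbf Du-\bar{\mathbf L}\mu\end{bmatrix},\qquad T(x)=\partial g(u)\times\{0\}\times\mathrm N_{\mathbb R^{mN}_{\ge0}}(\lambda).$$
This is the splitting of [1], without the term $\bar{\mathbf L}\lambda$ in the last row. The operator $V$ is monotone and Lipschitz with constant $\ell_V=\ell+\|\mathbf D\|+\|\mathbf L\|$. Both $T$ and $V+T$ are maximally monotone. The set $\mathrm{zer}(V+T)$ may be empty.

### C. Stochastic GNEPs

At iteration $k$, the agents estimate $V(x)$ by a mini-batch average $\hat V_k(x,\xi)$ of size $S_k$.

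**Standing Assumption 4.** We have $\sum_k1/S_k<\infty$. Conditionally on all earlier samples, the error $e=\hat V_k(x,\xi)-V(x)$ at a query point $x$ has mean zero and satisfies
$$\mathbb E\|e\|^2\le\varsigma^2(1+\|x\|^2)/S_k$$
for a fixed constant $\varsigma$.

This is weaker than the variance bound in [1]. It allows $D_i$ and $b_i$ to be known only through samples.

## III. A distributed algorithm

Algorithm 1 adds two vanishing Tikhonov terms to the backward step of RISFBF. The actions receive weight $\epsilon_k$, and the other variables receive a smaller weight $\delta_k$.

**Algorithm 1 (Regularized RISFBF).** Choose step sizes $\gamma_i,\sigma_i,\tau_i>0$, collected in the diagonal matrix $\Psi^{-1}$, and deterministic points $X_0,X_1$. At iteration $k\ge1$, each agent computes its own block of the following steps.

1. *Inertia.* Set $Z_k=X_k+\alpha_k(X_k-X_{k-1})$.
2. *Forward-backward step.* Exchange values with neighbors and form $(\tilde u,\tilde\mu,\tilde\lambda)=Z_k-\Psi^{-1}\hat V_k(Z_k,\xi_k)$. Set
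$$Y_{i,k}=\left(\mathrm{prox}_{\frac{\gamma_i}{1+\gamma_i\epsilon_k}g_i}\Big(\frac{\tilde u_i}{1+\gamma_i\epsilon_k}\Big),\ \frac{\tilde\mu_i}{1+\sigma_i\delta_k},\ \frac{(\tilde\lambda_i)_+}{1+\tau_i\delta_k}\right).$$
3. *Relaxation.* Exchange values again, draw a fresh batch $\eta_k$, and set
$$X_{k+1}=(1-\rho_k)Z_k+\rho_k\big[Y_k-\Psi^{-1}\big(\hat V_k(Y_k,\eta_k)-\hat V_k(Z_k,\xi_k)\big)\big].$$

Write $X_k=(u_k,\mu_k,\lambda_k)$ and $\mathcal E_k=\mathrm{diag}(\epsilon_kI,\delta_kI,\delta_kI)$. Step 2 then reads
$$Y_k=\mathrm J_{\Psi^{-1}(T+\mathcal E_k)}\big(Z_k-\Psi^{-1}\hat V_k(Z_k,\xi_k)\big).$$

We take $\alpha_k\in[0,1)$ and $\rho_k>0$ converging to $\alpha<1$ and $\rho>0$, with
$$\ell_\Psi:=\frac{\ell_V}{\lambda_{\min}(\Psi)}<1,\qquad \rho<\frac{2(1-\alpha)^2}{(1+\ell_\Psi)(2\alpha^2-\alpha+1)}.\tag{5}$$
Given a modulus $\psi$, we require
$$\delta_1=1,\quad \delta_k\downarrow0,\quad k^{1/4}\delta_k\text{ nondecreasing},\quad \sum_k\frac1{S_k\delta_k^2}<\infty,\quad \epsilon_k=\psi\big(\sqrt{\delta_k}\big)^{1/2}.\tag{6}$$
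Such a schedule always exists. With $r_k=\sum_{j\ge k}1/S_j$, take $\delta_k^4=\max_{j\le k}jr_j/(kr_1)$. The series in (6) then converges because $\sum_k(r_k-r_{k+1})/\sqrt{r_k}\le2\sqrt{r_1}$.

**Theorem 1.** *Under (5) and (6), Algorithm 1 has the following properties.*

*(i) In every game, $\mathrm{dist}(u_k,\mathsf{Sol})\to0$ almost surely.*

*(ii) If $\omega=O(\psi)$, then $u_k\to u^\circ$ almost surely.*

*Proof.* See Section V-B.

**Remark 1.** Under Slater's condition, (ii) applies for every $\psi$. The parameters used in the convergence proof of [1] satisfy (5). Moreover, the single choice
$$\psi_0(s)=\frac{2}{2+\log(1/s)}$$
covers every game with $\omega(s)=O(s^\theta)$ for some unknown $\theta>0$. This includes all games with semialgebraic $g$ and arbitrary $F$, because $\omega$ is then semialgebraic and vanishes at zero.

We now turn to necessity, for games with $g=\iota_{\mathsf U}$. Fix the dimensions, the graph and $\ell$. A *constraint system* is a feasible triple $K=(\mathsf U,D,b)$, and $\omega_{K,c}$ denotes its price of violation. An *instance* is a pair $(K,F)$ with $F$ as in Standing Assumption 2. We use the Hausdorff distance for $\mathsf U$, the Euclidean distance for $(D,b)$, and the norm $\|F\|_{\rm Lip}=\|F(0)\|+\mathrm{Lip}(F)$.

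A *method* assigns a random sequence $(u_k)$ to each instance of a given class. It is *stable* if, for each fixed $k$, the law of $u_k$ is weakly continuous in the instance. No uniformity in $k$ is required, and the method may be centralized. Two large families are stable.

- Schemes built from finitely many projections, evaluations of $F$ and continuous operations per iteration, with additive noise of a fixed law. These include the scheme of [1] and Algorithm 1.
- If $\mathsf U$ is common to the class, all measurable rules that form $u_k$ from a prescribed finite number of adaptive evaluations of $(F,D,b)$ with independent standard Gaussian errors. Indeed, the joint density of the observations is pointwise continuous in the instance, so Scheffé's lemma applies.

A class of systems has a *free coordinate* if every member has $\mathsf U=\mathsf U'\times[-1,1]$ and the last column of $D$ is zero. The next theorem concerns $\sigma$-compact classes. By Blaschke's selection theorem, these include all closed classes.

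**Theorem 2.** *Let $\mathfrak K$ be a $\sigma$-compact class of constraint systems with a free coordinate. The following are equivalent.*

*(a) Some stable method converges in probability to a possibly random v-GNE on every instance $(K,F)$ with $K\in\mathfrak K$.*

*(b) The family $\{\omega_{K,c}:K\in\mathfrak K,\ c\in\mathbb R^d\}$ is dominated.*

*(c) There is a modulus $\psi$ such that Algorithm 1, under (5) and (6), converges almost surely to $u^\circ$ on every such instance.*

*Proof.* See Section V-C.

Continuity can be dropped for classes defined by their moduli. A *projection algorithm* knows $(F,D,b)$ exactly and accesses $\mathsf U$ through exact projections, finitely many before each output. Its queries and outputs are arbitrary Borel functions of a random seed and of the earlier answers.

**Theorem 3.** *Let $\Phi$ be a nonempty family of moduli. Let $\mathfrak G(\Phi)$ consist of the feasible games with $g=\iota_{\mathsf U}$ and $\omega=O(\phi)$ for some $\phi\in\Phi$. Some projection algorithm converges almost surely to a v-GNE in every game of $\mathfrak G(\Phi)$ if and only if $\Phi$ is dominated.*

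*Proof.* See Section V-D.

**Remark 2.** The family of all moduli is not dominated, since $\sqrt\psi\ne O(\psi)$. Hence no projection algorithm can upgrade Theorem 1(i) to convergence to a point in all feasible games.

## IV. Examples

Throughout this section, $g=\iota_{\mathsf U}$.

Let $1=M_0\le M_1\le\cdots$, with $M_j/j!$ log-convex. A function on a cube has *class $M$* if it is smooth on a neighborhood of the cube and, for some $A$, its derivatives of each order $j$ are bounded there by $A^{j+1}M_j$. The choice $M_j=j!$ gives analytic functions, and $M_j=(j!)^r$ with $r>1$ gives Gevrey functions.

**Corollary 1 (Smooth local constraints).** *Consider the feasible games in which each $\mathsf U_i$ is the subset of $[-1,1]^{d_i}$ defined by finitely many convex inequalities of class $M$.*

*If $\sum_jM_j/M_{j+1}=\infty$, Algorithm 1 with $\psi_0$ converges almost surely to $u^\circ$ in all of them. Otherwise, no stable method converges in probability to a v-GNE in all of them, even for $(d_1,d_2)=(2,1)$ and $m=1$.*

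*Proof.* If the series diverges, the functions of class $M$ on cubes generate a polynomially bounded o-minimal structure [17]. The function $\omega$ is definable in it and tends to zero at zero. Thus $\omega(s)=O(s^\theta)$ for some $\theta>0$, and Remark 1 applies.

Suppose the series converges. By the Denjoy–Carleman theorem, there is a nonzero compactly supported function of class $M$, and the class is closed under products [18, Ch. 19]. After squaring and translating, the function is nonnegative and its support begins at $0$. Integrating twice gives a convex function $\zeta_0$ of class $M$ that vanishes exactly on $(-\infty,0]$. For $w\in\prod_{j\ge1}[0,2^{-j}]$, set
$$\zeta_w(t)=\sum_jw_j\zeta_0(t-2^{-j}),\qquad \mathsf U_1=\{(t,z)\in[-1,1]^2:\zeta_w(t)\le z\}.$$
Take $\mathsf U_2=[-1,1]$ and the coupling constraint $z\le0$. Each $\zeta_w$ has class $M$. The set $\mathsf U_1$ depends continuously on $w$ in the product topology, because $\zeta_w$ does so uniformly on $[-1,1]$ and $(0,1)$ satisfies the inequality with slack one. These systems therefore form a compact class with a free coordinate.

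If all $w_j>0$, the feasible values of $t$ are $[-1,0]$. For the linear cost $-t$ and large $n$, it follows that
$$\omega_c(\zeta_w(2^{-n}))\ge2^{-n},\qquad \zeta_w(2^{-n})\le\zeta_0(1)\sum_{j>n}w_j.$$
Given any modulus $\psi$, rapidly decreasing positive weights make $\psi(\zeta_w(2^{-n}))\le4^{-n}$ for all $n$. Thus condition (b) of Theorem 2 fails. ∎

**Corollary 2 (Dimension).** *If $d\le2$, Algorithm 1 converges almost surely to $u^\circ$ in every game, for any $\psi$. For $d=3$, no stable method converges in probability to a v-GNE in every feasible game.*

*Proof.* The second claim follows from Corollary 1. Let $d\le2$. If $\mathsf{Sol}$ is a singleton, use Theorem 1(i).

Otherwise, $\mathsf{Sol}$ contains a nontrivial segment starting at $u^\circ$. The map $F$ is orthogonal to this segment at its interior points, and by continuity at $u^\circ$. So its midpoint $v$ minimizes $\langle F(u^\circ),\cdot\rangle$ over $\mathcal C$. Near $v$, the convex set $\mathsf U$ coincides with a line, a half-plane or the plane, and this polyhedron contains $\mathsf U$. Hence $v$ also solves the linear program obtained by replacing $\mathsf U$ with this polyhedron. A multiplier of that program gives $\omega(s)=O(s)$, and Theorem 1(ii) applies. ∎

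The planar systems in the proof of Corollary 1 violate (b) even without the second agent. Corollary 2 therefore shows that the free coordinate cannot be omitted from Theorem 2.

**Corollary 3 (Uncertain capacities).** *There are fixed $\mathsf U\subset\mathbb R^4$ and $D$, and feasible capacities $b(t)$, $t\in[0,1]$, with the following property. No rule based on Gaussian samples of $F$ and $b$, as described in Section III, converges in probability to a v-GNE for all $t$ and $F$.*

*Proof.* Let $\tau(p/q)=1/q$ for reduced fractions, and let $\tau=0$ at irrational points. This function is upper semicontinuous, so
$$\mathsf U_1=\mathrm{conv}\{(t,t^2,y):t\in[0,1],\ 0\le y\le\tau(t)\}$$
is compact. Take $\mathsf U_2=[-1,1]$, and impose $x_1\ge t$ and $x_2\le t^2$ on $x\in\mathsf U_1$.

For irrational $t$, strict convexity of the parabola leaves only $x=(t,t^2,0)$. For the cost $-x_3$, the point $(p/q,p^2/q^2,1/q)$ shows that $\omega_c(3|t-p/q|)\ge1/q$. Given $\psi$, a sufficiently lacunary sum $t=\sum_j2^{-n_j}$ satisfies $\psi(3|t-p/q|)\le q^{-2}$ along its partial sums. So (b) fails. ∎

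## V. Analysis

### A. Preparatory facts

**Lemma 1.** *(i) A countable union of dominated families is dominated.*

*(ii) A family of nonnegative, concave, nondecreasing functions on $[0,1]$ is dominated if there are $s_j\in(0,1]$ such that $\sup_j4^j\phi(s_j)<\infty$ for every member $\phi$.*

*Proof.* For (i), use $\sum_{n\ge1}2^{-n}\psi_n$. For (ii), concavity and monotonicity give $\phi(s)\le\phi(s_j)(1+s/s_j)$ for every $j$. Hence $\phi$ is bounded by a multiple of $s+\inf_j4^{-j}(1+s/s_j)$. After normalization, this function is a modulus. ∎

**Lemma 2 (Robbins–Siegmund [19]).** *Let $H_k,B_k\ge0$ be adapted, and let $a_k,a_k'\ge0$ be summable. If $\mathbb E[H_{k+1}\mid\mathcal F_k]\le(1+a_k)H_k-B_k+a_k'$, then almost surely $H_k$ converges and $\sum_kB_k<\infty$.*

Since $\delta_k\le\epsilon_k\le1$, the operator $V+T+\mathcal E_k$ is maximally monotone and $\delta_k$-strongly monotone. Let $p_k=(\bar u_k,\bar\mu_k,\bar\lambda_k)$ be its unique zero.

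**Lemma 3 (Regularization path).** *We have*
$$\|p_k\|\le C/\delta_k,\qquad\|p_{k+1}-p_k\|\le C/(k\delta_k),\qquad\mathrm{dist}(\bar u_k,\mathsf{Sol})\to0.$$
*If $\omega=O(\psi)$, then $\bar u_k\to u^\circ$.*

*Proof.* Suppress the index, write $p=(u,\mu,\lambda)$, and put $r=\mathbf Du+\bar{\mathbf L}\mu-\bar b$. The last row of the inclusion defining $p$ says that $\delta\lambda=r_+$.

For $v\in\mathcal C$, let $\mu_v=-\bar{\mathbf L}^\dagger(\mathbf Dv-\bar b)$. Since the graph is connected,
$$r_v:=\mathbf Dv+\bar{\mathbf L}\mu_v-\bar b=\mathbf 1\otimes(Dv-b)/N,\qquad (r_v)_+=\bar s:=\mathbf 1\otimes s^*/N.$$
Pair the first two rows with $(u-v,\mu-\mu_v)$. Monotonicity of $F$ and convexity of $g$ give
$$Q(u,v)+\epsilon\langle u,u-v\rangle+\delta\langle\mu,\mu-\mu_v\rangle+\langle\lambda,r-r_v\rangle\le0.$$
By firm nonexpansiveness of the positive part and by (2),
$$\delta\langle\lambda,r-r_v\rangle=\langle r_+-(r_v)_+,r-r_v\rangle+\tfrac1N\langle s^*,D(u-v)\rangle\ge\|\delta\lambda-\bar s\|^2.$$
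Therefore
$$Q(u,v)+\epsilon\langle u,u-v\rangle+\tfrac\delta2\|\mu\|^2+\tfrac1\delta\|\delta\lambda-\bar s\|^2\le\tfrac\delta2\|\mu_v\|^2.\tag{7}$$

Take $v=u^\circ$. The first two terms are bounded below on $\mathsf U$, so $\|\mu\|\le C/\sqrt\delta$ and $\|\delta\lambda-\bar s\|\le C\sqrt\delta$. In particular, $\|\mathcal E_kp_k\|\le C$ and $\|p_k\|\le C/\delta_k$. Summing the blocks of $r\le\delta\lambda$ gives
$$Du-b-s^*\le\sum_i(\delta\lambda_i-s^*/N),$$
so $\mathrm{viol}(\bar u_k)\le C\sqrt{\delta_k}$.

Every cluster point $\bar u$ of $(\bar u_k)$ thus lies in $\mathcal C$. By (7) and lower semicontinuity, it satisfies (3). Compactness of $\mathsf U$ gives $\mathrm{dist}(\bar u_k,\mathsf{Sol})\to0$.

If $\omega=O(\psi)$, then (4), (7) and concavity of $\omega$ yield
$$\epsilon_k\langle\bar u_k,\bar u_k-u^\circ\rangle\le\omega\big(C\sqrt{\delta_k}\big)+C\delta_k\le C\psi\big(\sqrt{\delta_k}\big)=C\epsilon_k^2.$$
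Every cluster point then satisfies $\|\bar u\|^2\le\langle\bar u,u^\circ\rangle$, so $\|\bar u\|\le\|u^\circ\|$. As $\bar u\in\mathsf{Sol}$, it equals $u^\circ$.

Finally, (6) implies $0\preceq\mathcal E_k-\mathcal E_{k+1}\preceq\mathcal E_{k+1}/k$. Monotonicity of $V+T$ gives
$$\delta_k\|p_k-p_{k+1}\|^2\le\langle(\mathcal E_{k+1}-\mathcal E_k)p_{k+1},p_k-p_{k+1}\rangle\le\frac Ck\|p_k-p_{k+1}\|.\qquad∎$$

### B. Convergence analysis of Algorithm 1

Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$. Let $e_k^Z$ and $e_k^Y$ be the oracle errors at $Z_k$ and $Y_k$. Set $\Delta_k=X_k-X_{k-1}$ and $G_k=(Z_k-X_{k+1})/\rho_k$. The definition of the resolvent gives
$$\Psi G_k-e_k^Y\in(V+T+\mathcal E_k)(Y_k).\tag{8}$$

Define
$$\beta_k=\sum_{j\ge k}\alpha_k\cdots\alpha_j,\qquad P_k=X_k+\beta_k\Delta_k,\qquad h_k=\rho_k(1+\beta_{k+1}),\qquad \nu_k=\alpha_k\beta_{k+1}.$$
Since $\beta_k=\alpha_k(1+\beta_{k+1})$,
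$$\Delta_{k+1}=\alpha_k\Delta_k-\rho_kG_k,\qquad P_{k+1}=P_k-h_kG_k,\qquad P_k=Z_k+\nu_k\Delta_k.\tag{9}$$
Moreover, $h_k\to h=\rho/(1-\alpha)$ and $\nu_k\to\nu=\alpha^2/(1-\alpha)$. The second condition in (5) reads $h(1+2\nu)<2/(1+\ell_\Psi)$.

**Lemma 4 (Fundamental recursion).** *There are $c_0,c_1>0$ such that*
$$E_k(p)=\|P_k-p\|_\Psi^2+c_0\|\Delta_k\|_\Psi^2,\qquad \Lambda_k=\|\Delta_k\|^2+\|Z_k-Y_k\|^2$$
*satisfy, for all large $k$ and every $p$,*
$$E_{k+1}(p)\le E_k(p)-2h_k\langle\Psi G_k,Y_k-p\rangle-2c_1\Lambda_k+C\|e_k^Y-e_k^Z\|^2.$$

*Proof.* All norms and inner products in this proof are induced by $\Psi$. Let $w=Z_k-Y_k$, $e=\Psi^{-1}(e_k^Y-e_k^Z)$ and $G^0=G_k-e$. Then $\|G^0-w\|\le\ell_\Psi\|w\|$. Consequently $\langle G^0,w\rangle\ge(1-\ell_\Psi)\|w\|^2$, and
$$2\langle G^0,w\rangle\ge\|G^0\|^2+(1-\ell_\Psi^2)\|w\|^2\ge\frac{2}{1+\ell_\Psi}\|G^0\|^2.$$
Fix $\kappa$ with $h(1+2\nu)<\kappa<2/(1+\ell_\Psi)$. A convex combination of these two bounds, followed by Young's inequality, gives a constant $c'>0$ such that
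$$2\langle G_k,w\rangle\ge\kappa\|G_k\|^2+c'\|w\|^2-C\|e\|^2.\tag{10}$$

By (9), Young's inequality and convexity of the squared norm,
$$\begin{aligned}\|P_{k+1}-p\|^2\le{}&\|P_k-p\|^2-2h_k\langle G_k,Y_k-p\rangle-2h_k\langle G_k,w\rangle\\&+\nu_k\|\Delta_k\|^2+h_k^2(1+\nu_k)\|G_k\|^2,\\ \|\Delta_{k+1}\|^2\le{}&\alpha_k\|\Delta_k\|^2+\frac{\rho_k^2}{1-\alpha_k}\|G_k\|^2.\end{aligned}$$
Add $c_0$ times the second inequality to the first, and insert (10). In the resulting bound on $E_{k+1}(p)-E_k(p)$, the coefficients of $\|\Delta_k\|^2$ and $\|G_k\|^2$ tend to
$$\nu-c_0(1-\alpha)\qquad\text{and}\qquad h^2\big(1+\nu+c_0(1-\alpha)\big)-h\kappa.$$
Both are negative if $c_0(1-\alpha)$ is slightly larger than $\nu$. Equivalence of norms completes the proof. ∎

*Proof of Theorem 1.* Put $H_k=E_k(p_k)$. All iterates are square integrable, by induction. From (8) and strong monotonicity,
$$\langle\Psi G_k,Y_k-p_k\rangle\ge\delta_k\|Y_k-p_k\|^2+\langle e_k^Y,Y_k-p_k\rangle.$$
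The last term has conditional mean zero. By (9), $H_k\le C(\|Y_k-p_k\|^2+\Lambda_k)$. Hence there is $c_2\in(0,\frac12)$ such that, for large $k$,
$$\mathbb E[E_{k+1}(p_k)\mid\mathcal F_k]\le(1-2c_2\delta_k)H_k+\mathbb E\big[C\|e_k^Y-e_k^Z\|^2-c_1\Lambda_k\mid\mathcal F_k\big].$$

Lemma 3 gives $\|Z_k\|^2\le C(H_k+\delta_k^{-2})$. Also, $\|Y_k\|^2\le2\|Z_k\|^2+2\Lambda_k$. Standing Assumption 4 therefore yields
$$\mathbb E\big[\|e_k^Y-e_k^Z\|^2\mid\mathcal F_k\big]\le\frac C{S_k}\big(H_k+\delta_k^{-2}+\mathbb E[\Lambda_k\mid\mathcal F_k]\big).$$
Since $S_k\to\infty$, the term in $\Lambda_k$ is absorbed for large $k$.

To move the reference point, use Young's inequality:
$$H_{k+1}\le(1+c_2\delta_k)E_{k+1}(p_k)+\frac C{\delta_k}\|p_{k+1}-p_k\|^2.$$
By Lemma 3 and $\delta_k\ge k^{-1/4}$, the last term is at most $Ck^{-5/4}$. Altogether,
$$\mathbb E[H_{k+1}\mid\mathcal F_k]\le\Big(1+\frac C{S_k}\Big)H_k-c_2\delta_kH_k+\frac C{S_k\delta_k^2}+Ck^{-5/4}.$$
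By Lemma 2, almost surely $H_k$ converges and $\sum_k\delta_kH_k<\infty$. As $\sum_k\delta_k=\infty$, the limit is zero. Thus $X_k-p_k\to0$ almost surely, and Lemma 3 gives both claims. ∎

### C. Necessity for stable methods

*Proof of Theorem 2.* Theorem 1 gives (b)⇒(c). For (c)⇒(a), run Algorithm 1 from the origin with $\Psi=2\ell_VI$, $\alpha_k=0$, $\rho_k=1$, and exact or Gaussian oracles. For fixed noise, each iterate is continuous in the instance, so this method is stable.

Now suppose that (a) holds and (b) fails. Denote the free coordinate by $a$. The function $\omega_{K,c}$ does not depend on the last entry of $c$, so we set that entry to zero. For $z=(K,c)$, write $\omega_z$, $\mathrm{val}(z,s)$ and $\mathcal C_z$ for the corresponding objects, and put $\mathsf v(z)=\mathrm{val}(z,0)$. Limits of feasible points are feasible, so each $\mathrm{val}(\cdot,s)$ is lower semicontinuous. Call a set of pairs $z$ dominated if the family of its functions $\omega_z$ is dominated.

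*Step 1: a compact set on which jumps of $\mathsf v$ are dense.* If $A$ is compact and $\mathsf v|_A$ is continuous, then $A$ is dominated. Indeed, for each $j$, the sets $\{z\in A:\omega_z(s)<4^{-j}\}$ are relatively open and increase to $A$ as $s\downarrow0$. One of them equals $A$, so Lemma 1(ii) applies.

By $\sigma$-compactness and Lemma 1(i), some compact set $A$ of pairs is not dominated. Remove from $A$ all its relatively open dominated subsets, and call the remainder $\mathcal P$. Countably many of these subsets cover the removed part, which is therefore dominated. Hence $\mathcal P$ is compact and nonempty, and none of its nonempty relatively open subsets is dominated. Applying the previous paragraph to small closed balls of $\mathcal P$ shows that the discontinuity points of $\mathsf v|_{\mathcal P}$ are dense in $\mathcal P$.

*Step 2: using each jump to steer the free coordinate.* For an instance $I$, let $m_k(I)$ be the expectation of the free coordinate of $u_k$, clipped to $[-1,1]$. By stability, $m_k$ is continuous.

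We construct nonempty relatively open sets $O_n\subset\mathcal P$, numbers $r_n>0$, and convex functions $q_n$, such that $q_1,\dots,q_n$ vanish on $\mathcal C_z$ for every $z\in\overline{O_n}$. Start with $O_0=\mathcal P$ and $r_0=\ell$.

Choose a discontinuity point $z_n=(K_n,c_n)\in O_{n-1}$ of $\mathsf v|_{\mathcal P}$. By lower semicontinuity, there is $J_n>0$ such that $z_n$ is a limit of points $z\in\mathcal P$ with $\mathsf v(z)>\mathsf v(z_n)+4J_n$. Set
$$q_n(u)=\kappa_n\big(\mathsf v(z_n)+2J_n-\langle c_n,u\rangle-(-1)^nJ_na\big)_+^2,$$
where $\kappa_n>0$ is so small that $6\kappa_nJ_n<1$ and $\|\nabla q_n\|_{\rm Lip}\le r_{n-1}/2$.

Let $I_n$ be the instance on $K_n$ in which every agent has the cost $\langle c_n,u\rangle+\sum_{j\le n}q_j(u)$. Its v-GNEs are the minimizers of this function over $\mathcal C_{z_n}$, where $q_1,\dots,q_{n-1}$ vanish. Since $6\kappa_nJ_n<1$, the function is strictly increasing in $\langle c_n,u\rangle$ there, for fixed $a$. Every minimizer thus has $\langle c_n,u\rangle=\mathsf v(z_n)$, and then $a=(-1)^n$. By (a), there is $k_n\ge n$ with
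$$(-1)^nm_{k_n}(I_n)>\tfrac12.\tag{11}$$
By stability, we can choose $r_n\in(0,r_{n-1}/2]$ so that (11) persists when $z_n$ is moved by at most $r_n$ and a map of norm $\|\cdot\|_{\rm Lip}\le r_n$ is added to the pseudogradient.

Consider the set
$$\big\{(K,c)\in O_{n-1}:\ \mathrm{dist}((K,c),z_n)<r_n,\ \ \mathsf v(K,c_n)>\mathsf v(z_n)+3J_n\big\}.$$
It is relatively open by lower semicontinuity. It is nonempty by the choice of $J_n$, since $\mathsf v(K,\cdot)$ is Lipschitz uniformly for $K$ near $K_n$. Choose a nonempty relatively open $O_n$ whose closure lies in this set. For $z\in\overline{O_n}$, the bracket defining $q_n$ is negative on $\mathcal C_z$. This completes the induction.

*Step 3: the limit instance.* By compactness, there is $(K,c)\in\bigcap_n\overline{O_n}$. Let $F=c+\sum_{j\ge1}\nabla q_j$. For every $n\ge0$,
$$\sum_{j>n}\|\nabla q_j\|_{\rm Lip}\le r_n.$$
The case $n=0$ shows that $F$, like the pseudogradient of each $I_n$, is the $\ell$-Lipschitz gradient of a convex function. So $I=(K,F)$ is an admissible instance. By the choice of $r_n$, we have $(-1)^nm_{k_n}(I)>\frac12$ for all $n\ge1$. Thus $(u_k)$ does not converge on $I$, even in distribution. This contradicts (a). ∎

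### D. Necessity for projection algorithms

*Proof of Theorem 3.* Sufficiency follows from Theorem 1. Suppose that $\Phi$ is not dominated and that some projection algorithm converges on all of $\mathfrak G(\Phi)$.

We use one agent with $u=(a,y,p,z)\in[-1,1]^2\times[0,1]^2$, cost $y$, and coupling constraint $z\le0$. For irrational $\theta\in(0,1)$, let $I_j(\theta)$ be the closed dyadic interval of length $2^{-j}$ containing $\theta$. Put
$$\chi_\theta(p)=\sup_{j\ge1}2^{-j}\mathrm{dist}(p,I_j(\theta)).$$
This convex function vanishes only at $\theta$. Since $\theta$ is interior to every $I_j(\theta)$, we have $\chi_\theta(\theta+r)=o(|r|)$.

A *history* is a strictly decreasing sequence $\pi=(s_1,t_1,s_2,t_2,\dots)$ in $\{4^{-j}:j\ge1\}$, either infinite or ending at some $t_n$. Let $\mathsf U(\theta,\pi)$ be the part of the box where
$$z\ge\chi_\theta(p),\qquad z\ge-s_j\big(y+t_j(2+(-1)^ja)\big)\quad\text{for all }j.$$
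We use repeatedly that a projection is unchanged if the convex set is unchanged near the projected point.

*Step 1: the oracle never returns a feasible point.* Suppose an answer is $(a,y,\theta,0)$. For small $|r|$, the point $(a,y,\theta+r,\chi_\theta(\theta+r))$ also lies in the set. The projection inequality then forces the $p$-coordinate of the query to equal $\theta$.

Fix a finite history and the seed. Suppose that, for some $\theta$, the $k$th answer is the first with $z=0$. Choose $j$ so that all earlier answers have $z>2^{-j}$. The part of $\mathsf U(\theta,\pi)$ in $\{z>2^{-j}\}$ depends on $\theta$ only through $I_j(\theta)$. So the $k$th query is the same for every $\theta'$ with $I_j(\theta')=I_j(\theta)$. Each triple $(k,j,I_j)$ therefore accounts for at most one such $\theta$, and there are only countably many.

The answers are Borel in $\theta$ and the seed, being limits of projections onto the polytopes defined by finitely many $I_j(\theta)$. There are countably many finite histories. By Fubini's theorem, we can fix $\theta$ such that, for every finite history, almost surely all answers have $z>0$.

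*Step 2: finite histories.* Let $\pi$ end at $t_n$. Since $3t_n\le t_j$ for $j<n$, the unique v-GNE has $a=(-1)^n$ and $y=-3t_n$. Also $\omega(s)\le s/s_n$, so the game lies in $\mathfrak G(\Phi)$. Hence there are $k(\pi)\ge n$ and $\zeta(\pi)>0$ such that, with probability at least $1-2^{-n}$,
$$(-1)^na_{k(\pi)}>\tfrac12\quad\text{and all answers before that output have }z>\zeta(\pi).\tag{12}$$
Only finitely many histories end at a given $t=4^{-j}$. Let $h(t)<t$ be a power of $1/4$ smaller than $\zeta(\pi)$ for all of them.

*Step 3: an infinite history.* By Lemma 1(ii), some $\phi\in\Phi$ satisfies $\phi(t\,h(t))\ge t$ for infinitely many $t=4^{-j}$. Start with $s_1=1/4$. Recursively choose $t_n<s_n$ among these values, and set $s_{n+1}=h(t_n)$. Call the resulting history $\pi$, and let $\pi^n$ be its truncation at $t_n$.

In the game on $\mathsf U(\theta,\pi)$, the optimal value is $0$, and $\omega(s)\le3t_n+s/s_n$ for every $n$. For $s\in[s_{n+1}t_{n+1},s_nt_n]$, the bounds for $n$ and $n+1$ give
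$$\omega(s)\le4\min\{t_n,s/s_{n+1}\}\le4\phi(s).$$
The last step uses $\phi(s_{n+1}t_n)\ge t_n$, together with concavity and monotonicity of $\phi$. So this game belongs to $\mathfrak G(\Phi)$.

The sets $\mathsf U(\theta,\pi)$ and $\mathsf U(\theta,\pi^n)$ agree on $\{z>s_{n+1}\}$. On the event (12) for $\pi^n$, the two runs with the same seed therefore agree up to output $k(\pi^n)$. By the Borel–Cantelli lemma, the run on $\mathsf U(\theta,\pi)$ almost surely satisfies $(-1)^na_{k(\pi^n)}>\frac12$ for all large $n$. It diverges almost surely, a contradiction. ∎

## VI. Conclusion

Approaching the equilibrium set of a monotone stochastic game requires no constraint qualification. Converging to one equilibrium requires a common modulus for the price of violation, on the classes covered by Theorems 2 and 3. A regularized RISFBF scheme converges whenever such a modulus exists, and Slater's condition gives the linear case. The results are asymptotic, and we claim no rate. Extending Theorem 2 to classes that are not $\sigma$-compact, where the regularization may have to adapt to the data, remains open.
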